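# Efficient learning from networked examples given only their dependency graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ramon and Guo avoid the NP-hard search for independent examples by solving a linear program on the hypergraph that generates the sample. We ask whether this search can still be avoided when only the dependency graph is known. The answer depends on the required confidence. Weights computed from level $d$ of the sum-of-squares relaxation satisfy Bernstein's inequality up to exponent $d$. Their effective sample size is at least the independence number and can be much larger. Hence, if $m$ examples contain $m^\gamma$ independent ones, a mean can be estimated with confidence $1-\delta$ in time $\mathrm{poly}(m,1/\delta)$. Under the randomized exponential time hypothesis this is nearly optimal among all estimators, and polynomial time is impossible already for $\delta=m^{-\mathrm{poly}(\log\log m)}$.

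## 1 Introduction

A learner receives examples $\mathbf z_1,\dots,\mathbf z_m$ with a common distribution $\rho$. They are networked when some of them depend on each other, as do two ratings given by one viewer. Wang, Ramon and Guo [1] compare three ways of using such a sample. EQW gives all examples equal weight, which fails if one large cluster dominates. IND keeps a maximum set of independent examples, which is NP-hard to find. Their own method relaxes the search in IND to a linear program. This makes the computation easy and also improves the error bound.

The linear program needs more information than IND does. Its guarantee assumes that the examples are generated from independent features on the vertices of a known hypergraph. Suppose instead that we only know which pairs of ratings may have influenced each other, and not through what mechanism. IND remains valid, but the linear program is no longer available. Can an efficient learner still do as well as IND?

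Let $\alpha$ be the independence number of the dependency graph. We prove the following.

- In time $m^{O(d)}$ one can compute weights that satisfy Bernstein's inequality up to exponent $d$, with sample size at least $\alpha/2$ (Lemma 2 and Theorem 1). They give a sample error bound for least squares (Theorem 2). No independent set has to be found.
- If $\alpha\ge m^\gamma$, time polynomial in $m$ and $1/\delta$ is enough to estimate a mean with confidence $1-\delta$ (Corollary 1).
- Under the randomized exponential time hypothesis, no estimator achieves this in time $\mathrm{poly}(m)\,(1/\delta)^{1/\mathrm{poly}(\log\log(1/\delta))}$ (Theorem 3).

So the hardness of IND can be bypassed at polynomially small failure probability, and becomes an obstacle to every method slightly beyond it.

Sections 2 and 3 give the model and the tools, and Section 4 discusses earlier work. Section 5 constructs and analyzes the weights. Section 6 proves the lower bound, and Section 7 lists open problems. Table 1 collects the main symbols.

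| Notation | Meaning |
|---|---|
| $\Gamma$, $\alpha(\Gamma)$ | dependency graph and its independence number |
| $\tilde{\mathbf E}$ | pseudo-expectation |
| $\mathbf w$, $\mathsf s$ | weights and their sum |
| $\mathsf s_d(\Gamma)$ | largest value of $\mathsf s$ at level $d$ |
| $\mathcal E_{\mathcal H}(f)$ | sample error of $f$ |
| $\mathcal N(\mathcal H,r)$ | covering number at radius $r$ in the supremum norm |

*Table 1: Notations*

## 2 Problem Statement

### 2.1 The network

The learner is given a graph $\Gamma$ on $\{1,\dots,m\}$, with $m\ge2$. Vertex $i$ carries an example $\mathbf z_i=(\mathbf x_i,y_i)\in\mathcal X\times\mathbb R$, where $\mathcal X$ is a compact metric space.

### 2.2 Independence assumption

We use Janson's notion of a dependency graph [3], as in [4]. The sample is *$\Gamma$-dependent* if:

- every $\mathbf z_i$ has the same unknown distribution $\rho$;
- every $\mathbf z_i$ is independent of the family of all $\mathbf z_j$ with $j\ne i$ not adjacent to $i$.

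The examples on an independent set of $\Gamma$ are then i.i.d. The networked samples of [1] are $\Gamma$-dependent when $\Gamma$ joins overlapping hyperedges.

## 3 Preliminaries

### 3.1 Learning task

Let $\mathcal H\subset\mathcal C(\mathcal X)$ be compact and convex. It is *$M$-bounded* if $\sup_{f\in\mathcal H}|f(\mathbf x)-y|\le M$ almost surely. Let $f_{\mathcal H}$ minimize $\mathcal E(f)=\mathbf E(f(\mathbf x)-y)^2$ over $\mathcal H$, and put $\mathcal E_{\mathcal H}(f)=\mathcal E(f)-\mathcal E(f_{\mathcal H})$. Convexity gives [6]
$$\mathbf E\,(f(\mathbf x)-f_{\mathcal H}(\mathbf x))^2\le\mathcal E_{\mathcal H}(f)\qquad(f\in\mathcal H).\tag{1}$$
Estimating the mean of the label is the special case in which $\mathcal H$ consists of constants.

### 3.2 Pseudo-expectations

Introduce an indeterminate $t_i$ for each vertex. Write $t_S=\prod_{i\in S}t_i$ and $\tau=\sum_i t_i$.

**Definition 1.** A *pseudo-expectation of level $d$* for $\Gamma$ is a linear functional $\tilde{\mathbf E}$ on real polynomials of degree at most $2d$ such that:

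- $\tilde{\mathbf E}1=1$, and $\tilde{\mathbf E}q^2\ge0$ whenever $\deg q\le d$;
- $\tilde{\mathbf E}[(t_i^2-t_i)q]=0$ for every vertex $i$, and $\tilde{\mathbf E}[t_it_jq]=0$ for every edge $ij$, whenever $\deg q\le 2d-2$.

Averaging over the indicator vector of a random independent set is a pseudo-expectation of every level. The following facts are standard.

**Lemma 1.** *(i) If $P$ is a nonnegative binary form of degree $2d$ and $p,q$ have degree at most one, then $\tilde{\mathbf E}P(p,q)\ge0$.*

*(ii) If $\mathsf s=(\tilde{\mathbf E}\tau^{2d})^{1/2d}$, then $\tilde{\mathbf E}\tau^j\le\mathsf s^j$ for $0\le j\le2d$.*

*Proof.* A nonnegative binary form is a sum of two squares of forms, which gives (i). The form $\frac j{2d}a^{2d}+(1-\frac j{2d})b^{2d}-a^jb^{2d-j}$ is nonnegative by the AM–GM inequality. Apply (i) with $p=\tau$ and a constant $q>\mathsf s$, and let $q$ decrease to $\mathsf s$. ∎

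## 4 Related work

### 4.1 The chromatic-number bound

Janson [3] writes a sum as a mixture of sums over independent sets and applies convexity. This gives exponential inequalities with sample size $m/\chi^*(\Gamma)\le\alpha(\Gamma)$, where $\chi^*$ is the fractional chromatic number. Refinements and applications appear in [4, 7] and in the survey [8].

Our upper bound runs Janson's argument with a pseudo-expectation in place of the mixture. This is possible for moments of bounded order. Moments are also the usual tool under limited independence [9], including in recent work on read-$\Delta$ families [10].

### 4.2 Fractional matchings

The weights of [1, 2] rest on a Hölder-type inequality that goes back to Finner [5]. When the generating hypergraph is known, they are valid at every confidence level. An example on the five-cycle in [4] shows that the inequality does not extend to all $\Gamma$-dependent samples.

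### 4.3 Semidefinite relaxations

Definition 1 is Lasserre's hierarchy for independent sets [12]. Its first level is the theta function of Lovász [11], and our variance bound for $d=1$ is a form of his semidefinite characterization. Hölder inequalities for pseudo-expectations appear in [13]. Sum-of-squares programs have been used for robust estimation from independent data, for example in [14]. Those programs depend on the data, whereas ours depends only on $\Gamma$. We know of no earlier use of the higher levels to weight dependent examples.

### 4.4 Hardness of approximation

Large independent sets are NP-hard to find even approximately [20]. This does not itself make estimation hard, as Corollary 1 shows. Our reduction uses the graph of Feige et al. [19] with the standard random sparsification, in a parameter range similar to that of [21]. Its last step is Selman's argument that satisfiability can be decided by a procedure that picks a satisfiable formula out of two [22]. The distribution in Lemma 4 is in the spirit of Shearer's connection between dependency graphs and the independence polynomial [23].

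## 5 A weighting method

### 5.1 Weightings of level $d$

**Definition 2.** Let $\tilde{\mathbf E}$ have level $d$, with $\mathsf s=(\tilde{\mathbf E}\tau^{2d})^{1/2d}>0$, and put
$$w_i=\frac{\tilde{\mathbf E}[t_i\,\tau^{2d-1}]}{\mathsf s^{2d-1}}.$$
If all $w_i\ge0$, we call $\mathbf w$ a *weighting of level $d$*. We write $\mathsf s_d(\Gamma)$ for the maximum of $(\tilde{\mathbf E}\tau^{2d})^{1/2d}$ over all pseudo-expectations of level $d$.

The weights sum to $\mathsf s$. Evaluation at an independent set $I$ gives $\mathbf w=\mathbf 1_I$, so IND is a special case and $\mathsf s_d(\Gamma)\ge\alpha(\Gamma)$.

**Lemma 2.** *Some weighting of level $d$ has $\mathsf s=\mathsf s_d(\Gamma)$. The normalized weights $w_i/\mathsf s$ of a weighting of level $d$ with $\mathsf s\ge\mathsf s_d(\Gamma)/2$ can be computed in time $m^{O(d)}$.*

*Proof.* A pseudo-expectation is determined by the numbers $p_S=\tilde{\mathbf E}t_S$ with $|S|\le2d$. The constraints say that $p_\emptyset=1$, that $p_S=0$ unless $S$ is independent, and that $(p_{S\cup T})_{|S|,|T|\le d}$ is positive semidefinite. The $2\times2$ minors give $p_S^2\le p_S$ for $|S|\le d$, and then $|p_S|\le1$ for all $S$. So a maximizer $\tilde{\mathbf E}$ exists.

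Substituting $t_i=0$ before applying $\tilde{\mathbf E}$ gives another pseudo-expectation. By optimality, and by Lemma 1(i) applied to the tangent inequality for the power $2d$,
$$\tilde{\mathbf E}\tau^{2d}\ \ge\ \tilde{\mathbf E}(\tau-t_i)^{2d}\ \ge\ \tilde{\mathbf E}\tau^{2d}-2d\,\tilde{\mathbf E}[t_i\tau^{2d-1}].$$
Hence $w_i\ge0$. We may therefore add the linear constraints $\tilde{\mathbf E}[t_i\tau^{2d-1}]\ge0$ without changing the optimum.

Let $n\le(m+1)^{2d}$ be the number of independent sets of size at most $2d$, and start from the moments of the uniform distribution on them. Change each free moment by at most $n^{-2}$. By Möbius inversion, each probability changes by at most $1/n$, so we still have the moments of a distribution. Thus the bounded feasible region contains a known ball of radius $n^{-2}$.

The ellipsoid method [16] now finds, in time $m^{O(d)}$, a feasible rational point whose objective $\tilde{\mathbf E}\tau^{2d}$ is within $1/2$ of the optimum. The optimum is at least one, so $\mathsf s\ge\mathsf s_d(\Gamma)/2$. ∎

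### 5.2 Moment inequalities

**Theorem 1.** *Let the sample be $\Gamma$-dependent and let $\mathbf w$ be a weighting of level $d$. Let $\xi$ have mean $\mu$ and variance at most $\sigma^2>0$, with $|\xi-\mu|\le M$ almost surely. For $\epsilon>0$ put*
$$B=\frac{\mathsf s\epsilon^2}{2(\sigma^2+\frac13M\epsilon)}.$$
*Then, for every integer $r$ with $1\le r\le\min(d,B)$,*
$$\Pr\left(\Big|\frac1{\mathsf s}\sum_iw_i\xi(\mathbf z_i)-\mu\Big|\ge\epsilon\right)\le4\sqrt r\left(\frac r{eB}\right)^r.$$
*In particular, this probability is at most $11\sqrt B\,e^{-B}$ whenever $1\le B\le d$.*

Here $B$ is exactly Bernstein's exponent for $\mathsf s$ independent examples. The proof rests on the next lemma, in which $Y_i=\xi(\mathbf z_i)-\mu$.

**Lemma 3.** *For $1\le r\le d$,*
$$\mathbf E\Big(\sum_iw_iY_i\Big)^{2r}\le\sum_\pi\prod_{C\in\pi}\mathsf s\,\sigma^2M^{|C|-2},$$
*where $\pi$ ranges over the partitions of $\{1,\dots,2r\}$ with no block of size one.*

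*Proof.* First fix the values $Y_i$. Put $\ell=\sum_iY_it_i$ and $u=\frac1{\mathsf s}\s_iw_iY_i$, where $\s_i$ denotes the sum over all vertices. Definition 2 gives $\tilde{\mathbf E}[\ell\tau^{2d-1}]=\mathsf s^{2d}u$. By convexity of the power $2r$, the binary form
$$b^{2d-2r}\big(a^{2r}-2r\,a(ub)^{2r-1}+(2r-1)(ub)^{2r}\big)$$
is nonnegative. Lemma 1(i) with $(a,b)=(\ell,\tau)$ gives
$$\tilde{\mathbf E}[\ell^{2r}\tau^{2d-2r}]\ \ge\ 2r\,u^{2r}\mathsf s^{2d}-(2r-1)u^{2r}\mathsf s^{2d}\ =\ \mathsf s^{2d-2r}\Big(\sum_iw_iY_i\Big)^{2r}.\tag{2}$$

Now take the expectation over the sample. Write $c(S)=\tilde{\mathbf E}[t_S\tau^{2d-2r}]$. The left side of (2) has expectation
$$\sum_{i_1,\dots,i_{2r}}\mathbf E[Y_{i_1}\cdots Y_{i_{2r}}]\;c(\{i_1,\dots,i_{2r}\}).$$
If the set of indices contains an edge, then $c$ vanishes. So every term that involves dependent examples disappears. In the remaining terms the expectation factorizes, and it is zero unless each index occurs at least twice.

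For $|S|\le r$ we have $c(S)=\tilde{\mathbf E}(t_S\tau^{d-r})^2\ge0$. Group the terms by the partition $\pi$ that records which indices are equal, and suppose that $\pi$ has $j\le r$ blocks. Since $|\mathbf EY_i^h|\le\sigma^2M^{h-2}$ for $h\ge2$, this group contributes at most
$$\Big(\prod_{C\in\pi}\sigma^2M^{|C|-2}\Big)\sum_{v_1,\dots,v_j\text{ distinct}}c(\{v_1,\dots,v_j\}).$$
Dropping the distinctness condition only adds nonnegative terms. So the last sum is at most $\tilde{\mathbf E}\tau^{2d-2r+j}\le\mathsf s^{2d-2r+j}$, by Lemma 1(ii). Sum over $\pi$ and divide by $\mathsf s^{2d-2r}$. ∎

**Proof of Theorem 1.** Let $\psi(\theta)=\mathsf s\sigma^2\sum_{h\ge2}M^{h-2}\theta^h/h!$. By the exponential formula, the right side of Lemma 3 is $(2r)!$ times the coefficient of $\theta^{2r}$ in $e^{\psi(\theta)}$. All coefficients are nonnegative, so it is at most $(2r)!\,\theta^{-2r}e^{\psi(\theta)}$ for every $\theta>0$. Since $h!\ge2\cdot3^{h-2}$,
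$$\psi(\theta)\le\frac{\mathsf s\sigma^2\theta^2}{2(1-M\theta/3)}\qquad\text{for }M\theta<3.$$

Let $\epsilon_r>0$ solve $\mathsf s\epsilon_r^2=2r(\sigma^2+M\epsilon_r/3)$, and take $\theta=2r/(\mathsf s\epsilon_r)$. Then $1-M\theta/3=2r\sigma^2/(\mathsf s\epsilon_r^2)>0$, and therefore $\psi(\theta)\le r$. Markov's inequality and $(2r)!\le e\sqrt{2r}\,(2r/e)^{2r}$ bound the probability by
$$\frac{(2r)!\,e^r}{(2r)^{2r}}\Big(\frac{\epsilon_r}\epsilon\Big)^{2r}\le4\sqrt r\,e^{-r}\Big(\frac{\epsilon_r}\epsilon\Big)^{2r}.$$
As functions of $\epsilon$, $B$ increases and $B/\epsilon^2$ decreases. Hence $B\ge r$ implies $\epsilon\ge\epsilon_r$ and $(\epsilon_r/\epsilon)^2\le r/B$. For the last statement take $r=\lfloor B\rfloor$. ∎

### 5.3 An ERM approach

Let $f_{\mathbf w}$ minimize $\sum_iw_i(f(\mathbf x_i)-y_i)^2$ over $\mathcal H$.

**Theorem 2.** *Let $\mathcal H$ be compact, convex and $M$-bounded. Let the sample be $\Gamma$-dependent and let $\mathbf w$ be a weighting of level $d$. Put $B=\mathsf s\epsilon/(17M^2)$. For every integer $r$ with $1\le r\le\min(d,B)$,*
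$$\Pr\big(\mathcal E_{\mathcal H}(f_{\mathbf w})\ge\epsilon\big)\le\mathcal N\Big(\mathcal H,\frac\epsilon{12M}\Big)\,4\sqrt r\left(\frac r{eB}\right)^r.$$

*Proof.* Let $g_f(\mathbf z)=(f(\mathbf x)-y)^2-(f_{\mathcal H}(\mathbf x)-y)^2$. Its mean is $\mu_f=\mathcal E_{\mathcal H}(f)$. Almost surely $|g_f-\mu_f|\le2M^2$ and $|g_f-g_{f'}|\le2M\|f-f'\|_\infty$. By (1), $\mathbf Eg_f^2\le4M^2\mu_f$.

Fix a smallest cover of $\mathcal H$ by balls of radius $\epsilon/(12M)$ centred in $\mathcal H$. Suppose that $\mathcal E_{\mathcal H}(f_{\mathbf w})\ge\epsilon$. The weighted average of $g_{f_{\mathbf w}}$ is at most zero. So some centre $f$ has $\mu_f\ge5\epsilon/6$, while the weighted average of $g_f$ is at most $\epsilon/6\le\mu_f/5$. The exponent of Theorem 1 for this deviation is
$$\frac{\mathsf s\,(4\mu_f/5)^2}{2\big(4M^2\mu_f+\frac8{15}M^2\mu_f\big)}=\frac{6\,\mathsf s\mu_f}{85M^2}\ge B.$$
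A union bound over the centres completes the proof. ∎

In particular, write $\mathcal N$ for the covering number in the theorem and take $d=\lceil2\log(4\mathcal N/\delta)\rceil$. The sample error is then below $\epsilon$ with probability at least $1-\delta$ as soon as $\mathsf s\epsilon\ge17M^2d$.

### 5.4 Running time and confidence

**Corollary 1.** *In time $m^{O(d)}$ one can compute weights whose average $\hat\mu=\frac1{\mathsf s}\sum_iw_i\xi(\mathbf z_i)$ satisfies, for every $\Gamma$-dependent sample, every $\xi$ with values in $[0,1]$ and every $A\ge1$,*
$$\Pr\left(|\hat\mu-\mu|\ge2A\sqrt{d/\mathsf s_d(\Gamma)}\right)\le A^{-2d}.\tag{3}$$
*Consequently, for $0<\delta\le1/2$, each of the following holds with confidence $1-\delta$.*

*(a) Error $O\big(\sqrt{\log(1/\delta)/\alpha(\Gamma)}\big)$ is attained in time $m^{O(\log(1/\delta))}$.*

*(b) Fix $\gamma\in(0,1]$. If $m$ is large, $\alpha(\Gamma)\ge m^\gamma$ and $\log(1/\delta)\le m^{\gamma/2}$, then error $2m^{-\gamma/8}$ is attained in time $(m/\delta)^{O(1/\gamma)}$.*

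*Proof.* Use the weights computed in Lemma 2, and let $\epsilon$ be the threshold in (3). The case $\epsilon>1$ is trivial. Otherwise apply Theorem 1 with $\sigma^2=1/4$, $M=1$ and $r=d$. We have $B\ge\frac37\mathsf s_d(\Gamma)\epsilon^2=\frac{12}7A^2d$. Since $4\sqrt d\,(7/(12e))^d\le1$, this gives (3).

For (a), take $A=2$ and $d=\lceil\log_4(1/\delta)\rceil$. For (b), take $A=m^{\gamma/8}$ and $d=\lceil4\log(1/\delta)/(\gamma\log m)\rceil$, which is at most $m^{\gamma/2}$ for large $m$. ∎

**Remark.** As in [1], a loose relaxation helps the learner. Barak et al. [15, Theorem 2.3] show that a uniformly random graph has, with high probability, a pseudo-expectation of level $d$ with
$$\tilde{\mathbf E}\tau\ge m^{1/2-c\sqrt{d/\log m}},$$
where $c$ is an absolute constant. By Lemma 1(ii), $\mathsf s_d(\Gamma)$ is at least as large, although $\alpha(\Gamma)=O(\log m)$. Their lower bound for the planted clique problem thus becomes a concentration inequality: for fixed $d$ the error is $m^{-1/4+o(1)}$, whereas IND gives order $(\log m)^{-1/2}$.

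## 6 A lower bound on the running time

An *estimator* is a possibly randomized algorithm that receives $\Gamma$ and a $\Gamma$-dependent sample of bits with unknown mean $\mu$. It need not be linear in the data. We call it *$\delta$-reliable on $\Gamma$* if, for every distribution of such a sample, its error is less than $1/4$ with probability at least $1-\delta$. By Hoeffding's inequality, IND is $2e^{-\alpha(\Gamma)/8}$-reliable.

The *randomized exponential time hypothesis* (ETH) implies, through the sparsification lemma [17], that 3-SAT with $N$ clauses has no bounded-error algorithm running in time $2^{o(N)}$.

**Theorem 3.** *There are constants $\gamma,b>0$ with the following properties. Let $\mathcal G$ be the class of sufficiently large graphs with $\alpha(\Gamma)\ge m^\gamma$.*

*(a) Assume ETH. No estimator that also receives $\delta$ is $\delta$-reliable on all of $\mathcal G$, for all $\delta\in[m^{-(\log\log m)^b},1/m]$, and runs in time*
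$$m^{O(1)}\,(1/\delta)^{1/(\log\log(1/\delta))^b}.$$
*In particular, no polynomial-time estimator is $m^{-(\log\log m)^b}$-reliable on $\mathcal G$.*

*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\zeta>0$. No polynomial-time estimator is $\exp(-m^\zeta)$-reliable on $\mathcal G$.*

We need two lemmas. The first shows that a graph without large independent sets can mislead the learner completely. The second shows that a reliable estimator must notice this.

**Lemma 4.** *Let $\Gamma$ have $m$ vertices, let $0<\mu<1$, and put $\lambda=(1-\mu)/\mu$. There is a $\Gamma$-dependent sample of bits with mean $\mu$ that consists entirely of ones with probability at least $(1+m\lambda)^{-\alpha(\Gamma)}$.*

*Proof.* Draw an independent set $I$ with probability proportional to $\lambda^{|I|}$. Independently, draw i.i.d. bits $U_i$ with mean $\mu$. Put
$$y_i=\begin{cases}0&\text{if }i\in I,\\ U_i&\text{if }i\text{ has a neighbour in }I,\\ 1&\text{otherwise.}\end{cases}$$
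Fix $i$, and condition on $I\setminus\{i\}$ and $(U_j)_{j\ne i}$. These determine $y_j$ for every $j\ne i$ not adjacent to $i$. If $i$ has a neighbour in $I$, then $y_i=U_i$. If not, then $y_i=1$ exactly when $i\notin I$, which has conditional probability $1/(1+\lambda)=\mu$. In both cases $y_i$ has conditional mean $\mu$, so the sample is $\Gamma$-dependent.

All bits equal one when $I=\emptyset$. This event has probability $1/\sum_I\lambda^{|I|}\ge(1+m\lambda)^{-\alpha(\Gamma)}$. ∎

The *join* of $\Gamma_0$ and $\Gamma_1$ is their disjoint union together with all edges between them.

**Lemma 5.** *Let the join of two nonempty graphs $\Gamma_0,\Gamma_1$ have $m\ge4$ vertices, and let $D\ge2$. Suppose that an estimator is $m^{-3D}$-reliable on the join. Run it on the data that are $0$ on $\Gamma_0$ and $1$ on $\Gamma_1$. With probability at least $1-1/m$, its output is below $1/2$ if $\alpha(\Gamma_1)\le D$, and above $1/2$ if $\alpha(\Gamma_0)\le D$.*

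*Proof.* Suppose that $\alpha(\Gamma_1)\le D$, and let $\mu=1/m$. Put i.i.d. bits with mean $\mu$ on $\Gamma_0$. Independently, put the sample of Lemma 4 on $\Gamma_1$. The join is a dependency graph for the result. The stated data occur with probability at least
$$(1-1/m)^{m-1}\big(1+m(m-1)\big)^{-D}\ge m^{-2D}/e.$$
So on these data the estimator fails with probability at most $e\,m^{-D}\le1/m$. When it succeeds, its output is below $1/m+1/4\le1/2$. For the other case, exchange the graphs and complement all bits. ∎

**Proof of Theorem 3.** We use Dinur's PCP theorem [18] in the following form. There are constants $a\ge1$ and $0<\eta\le1/2$ and a polynomial-time map from 3-CNF formulas with at most $N$ clauses ($N$ large) to 3-CNF formulas with at most $N'=\lceil N\log^aN\rceil$ clauses. Satisfiable formulas have satisfiable images. For an unsatisfiable formula, every assignment violates at least a fraction $\eta$ of the clauses of the image.

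*The graph of a formula.* Let $L$ be an integer, chosen below, with $\log_2N\le L\le N$. Put
$$\kappa=(1-\eta)^{-1/2},\qquad T=\lfloor\kappa^L\rfloor,\qquad D=\Big\lceil\frac{4N'}{L\log_2\kappa}\Big\rceil,\qquad m=2T\,8^L.$$
Given a formula $\varphi$, apply the PCP map and draw $T$ independent lists, each consisting of $L$ independent uniformly random clauses of the image. A vertex of $\Gamma(\varphi)$ is one of the lists together with an assignment to its variables that satisfies all its clauses. Two vertices are adjacent when their assignments disagree on a common variable. Add vertices adjacent to all others until there are exactly $m/2$ vertices.

If $\varphi$ is satisfiable, then $\alpha(\Gamma(\varphi))\ge T$. For large $N$ we have $T\ge m^\gamma$, where $\gamma=\log\kappa/(2\log(8\kappa))$.

Suppose that $\varphi$ is unsatisfiable. An independent set of size $D\ge2$ comes from $D$ different lists and extends to one assignment that satisfies them all. There are at most $2^{3N'}$ assignments, so
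$$\Pr\big(\alpha(\Gamma(\varphi))\ge D\big)\le2^{3N'}\,T^D(1-\eta)^{LD}\le2^{3N'}\kappa^{-LD}\le2^{-N'}.$$

*Solving 3-SAT.* Suppose that we have an estimator that is $\delta$-reliable on $\mathcal G$ for $\delta=m^{-3D}$. Since $\log m=\Theta(L)$, we have $\log(1/\delta)=\Theta(N')$.

Let $\varphi_0$ and $\varphi_1$ result from setting one variable of $\varphi$ to $0$ and to $1$. Run the estimator as in Lemma 5 on the join of $\Gamma(\varphi_0)$ and $\Gamma(\varphi_1)$, stopping it at its time bound. Keep $\varphi_0$ if the output is below $1/2$, and keep $\varphi_1$ otherwise.

If both formulas are satisfiable, either choice is good. If exactly one is, the join belongs to $\mathcal G$, and Lemma 5 shows that we keep the satisfiable one with probability at least $1-1/m-2^{-N'}$. Repeat this for each of the at most $3N$ variables, and check the final assignment. Since $m\ge8^L\ge N^3$, a satisfiable formula is solved with probability $1-o(1)$. An unsatisfiable formula is never accepted. The cost is $m^{O(1)}$ plus at most $3N$ calls of the estimator.

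*Part (a).* Take $L=\lceil N/\log N\rceil$ and $b=a+2$. Then $\log\log m\sim\log N$ and $D=O(\log^{a+1}N)$, so $\delta$ lies in the stated range for large $N$. Each call takes time
$$2^{O(L)}\exp\big(O(N'/\log^bN)\big)=2^{O(N/\log N)},$$
which contradicts ETH.

*Part (b).* Take $L=\lceil(1+1/\zeta)\log_2N\rceil$. Then $m$ is polynomial in $N$, and $m^\zeta\ge N^3\ge\log(1/\delta)$ for large $N$. An $\exp(-m^\zeta)$-reliable estimator is therefore $\delta$-reliable, and it would place 3-SAT in BPP. ∎

## 7 Conclusions

We asked whether an efficient learner can match a maximum independent subsample when it knows only the dependency graph. Level $d$ of the sum-of-squares hierarchy matches it on the first $2d$ moments and can exceed it greatly. On graphs with $\alpha(\Gamma)\ge m^\gamma$ this gives confidence $1-\delta$ in time polynomial in $m$ and $1/\delta$. For some $\gamma>0$ and under ETH, the exponent of $1/\delta$ is optimal up to a power of $\log\log(1/\delta)$.

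Two questions remain open. First, to match the error of IND within a constant factor at $\delta=1/m$, our method takes quasi-polynomial time, and Theorem 3 does not exclude polynomial time there. Second, some authors require any two non-adjacent sets of examples to be independent. Theorems 1 and 2 hold under that stronger assumption, but we have proved Theorem 3 only for Janson's definition.
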